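\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bpi}{{\boldsymbol{\pi}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\softmax}{\mathrm{softmax}}

\title{Representation Learning Guarantees for Imitation Learning\\ via a Single Replacement Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation learned from many experts can reduce the number of demonstrations needed to imitate a new one. Arora, Du, Kakade, Luo and Saunshi (2020) proved this for behavioral cloning and for imitation from observations alone. We give a short proof of both theorems whose only external tool is McDiarmid's inequality. One replacement argument does the work of symmetrization and Gaussian comparison, at both levels of the learning problem. In the observation-alone setting the performance difference lemma turns out to be unnecessary, because the assumptions already make the cost function a discriminator. The resulting bounds have explicit constants and imply the original ones.
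\end{abstract}

\section{Introduction}

An agent that has watched many experts should need fewer demonstrations from the next one. \citet{arora} made this precise. They fit a shared representation to $T$ tasks by bi-level optimization, fit a linear policy on top of it for a new task, and bound the excess cost of that policy. Their proofs pass through a modified learning-to-learn theorem, symmetrization, Slepian's lemma, a five-term error decomposition and the performance difference lemma. How much of this do the guarantees need?

This paper reproves their two main results, Theorems 5.1 and 6.1, for the same algorithms and with the same data-dependent complexity terms. We keep their theorem numbers. There are three simplifications:
\begin{itemize}
\item We compare an empirical process directly with a Gaussian average, replacing one summand at a time. Each step uses just two candidates: the maximizer for the actual sample and the maximizer after one point is resampled.
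\item We use the same two statistical lemmas in both settings. For observations alone we measure training loss relative to the true representation, which removes the five-term decomposition and its separate concentration step.
\item For observations alone, the last value function is the cost function itself. The excess cost is therefore at most a sum of discrepancies between state distributions, and a single recursion bounds that sum.
\end{itemize}

\paragraph{Organization:} Section~\ref{sec:rel} covers earlier work and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:bi} states the replacement lemma and its two consequences. Sections~\ref{sec:bc} and~\ref{sec:oo} state the theorems, and Section~\ref{sec:con} concludes. Appendices~\ref{app:bc}--\ref{app:lem} contain the complete proofs. Appendix~\ref{app:cost} examines the conventions on costs.

\section{Related Work}\label{sec:rel}

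The statistical analysis of \citet{arora} builds on \citet{mpr}. From that line of work we keep the separation of within-task and across-task error, and the observation that the inner minimum is Lipschitz in the representation. Passing through an empirical Rademacher average to obtain a data-dependent bound is standard \citep{bm}.

The closest technical work is \citet{maurer}. It proves a vector contraction inequality by extending the coordinate-by-coordinate method of \citet{mz}, and uses it in place of Slepian's lemma in learning-to-learn. The simplest earlier route we know to the two theorems is the original proof with this substitution. That route still needs symmetrization as a separate argument, the error decomposition and the performance difference lemma. The cases of Lemma~\ref{lem:rep} that we use follow from symmetrization and Maurer's inequality, so these inequalities are not new. Our contribution there is to prove them together in one step. We do so by combining the coordinate-wise method with the resampling identity familiar from algorithmic stability \citep{be}.

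In imitation learning, the $H^2$ reduction for behavioral cloning is due to \citet{rb}. The recursion for discrepancies between state distributions comes from \citet{sun} and, in the form used here, from \citet{arora}. It is well known that matching a class containing the cost controls performance \citep{an,swamy,kidambi}. We point out that this principle already applies under the assumptions of \citet{arora}.

Later work obtains guarantees of a different kind. \citet{chan} bound the error on a fixed target task under a task-diversity assumption, and \citet{foster} sharpen the horizon dependence of single-task behavioral cloning. Neither treats the observation-alone theorem.

\section{Preliminaries}\label{sec:pre}

\paragraph{Markov Decision Processes (MDPs):} An MDP has state space $\cS$, $K$ actions, horizon $H$, transition kernel $P$, an initial distribution and a cost function $C$. We read the usual bound on costs as $0\le C\le1$. Appendix~\ref{app:cost} covers $|C|\le 1$. A policy $\bpi=(\pi_1,\dots,\pi_H)$ has state distributions $\nu_h^\bpi$, value functions $V_h^\bpi(s)=\E[\sum_{i=h}^HC(s_i,a_i)\mid s_h=s]$ and expected cost $J(\bpi)=\E V_1^\bpi(s_1)$. Its Bellman operators are
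\[
(\Gamma_h^\bpi g)(s)=\E_{a\sim\pi_h(s),\,s'\sim P_{s,a}}\,g(s').
\]
We write $\nu g$ for the integral of $g$ against a measure $\nu$.

\paragraph{Multi-task imitation learning:} Tasks $\mu\sim\eta$ are MDPs with common states, actions and horizon. Task $\mu$ has an expert $\bpi^*_\mu$ with state distributions $\nu^*_{h,\mu}$ and value functions $V^*_{h,\mu}$. We omit $\mu$ when the task is fixed.

\paragraph{Representation learning:} The class $\Phi$ consists of maps $\phi:\cS\to\R^d$ with $\|\phi(s)\|\le R$, where $\|\cdot\|$ is the Euclidean norm. The policies that use $\phi$ are
\[
\Pi^\phi=\{s\mapsto\softmax(W\phi(s)):W\in\R^{K\times d},\ \|W\|_F\le1\}.
\]
For $p=\softmax(u)$, the gradient $\nabla_u\ln p_a=e_a-p$ has norm at most $\sqrt2(1-p_a)$. Hence $\ln p_a$ is $\sqrt2$-Lipschitz and $p_a$ is $1$-Lipschitz in $u$. For $u=W\phi(s)$ the same constants hold with respect to $\phi(s)$. As is customary, we assume that the empirical minimizers exist and are measurable, and that suprema can be restricted to countable subclasses.

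\paragraph{Gaussian complexity:} For a class $\mathcal H$ of real or vector valued functions and points $\bs=(s_j)_j$, let
\[
G(\mathcal H(\bs))=\E_\xi\sup_{f\in\mathcal H}\sum_j\langle\xi_j,f(s_j)\rangle\ \ge 0,
\]
where the $\xi_j$ are independent standard Gaussian vectors. The two corollaries for finite classes use the standard bound $\E\max_{v\in V}\langle\xi,v\rangle\le\sqrt{2\ln|V|}\,\max_{v\in V}\|v\|$.

\paragraph{Concentration:} Suppose $Y$ is a function of $N$ independent variables, and changing one of them changes $Y$ by at most $b$. McDiarmid's inequality \citep{mcd} says that $Y\le\E Y+b\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$.

\section{Bi-level Optimization Framework}\label{sec:bi}

A dataset $\bx$ is generated by drawing $\mu\sim\eta$ and then $n$ independent samples from that task. The $j$th sample contains a state $s_j$. Given an empirical loss $\hat\ell^\bx$ and independent training datasets $\bx^1,\dots,\bx^T$, put
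\begin{equation}\label{eq:bi}
m(\phi,\bx)=\min_{\pi\in\Pi^\phi}\hat\ell^\bx(\pi),\qquad
\hat L(\phi)=\frac1T\sum_{t=1}^Tm(\phi,\bx^t),\qquad
\hat\phi\in\arg\min_{\phi\in\Phi}\hat L(\phi).
\end{equation}
Let $\pi^{\phi,\bx}$ attain the inner minimum, and let $\bS=(s_j^t)_{t,j}$ collect the training states. On a new task with dataset $\bx$ the learner outputs $\pi^{\hat\phi,\bx}$. The symbol $\E_{\mu,\bx}$ averages over the new task and its dataset, with the training data held fixed.

Both levels of \eqref{eq:bi} are controlled by the following lemma.

\begin{lemma}[Replacement]\label{lem:rep}
Let $X_1,\dots,X_N,\xi_1,\dots,\xi_N$ be independent, where each $\xi_i$ is a copy of a symmetric integrable random vector $\xi\in\R^p$. Let $f_i(\theta,x)\in\R$ and $v_i(\theta,x)\in\R^p$ be bounded, and suppose that for all $i,x,\theta,\theta'$,
\begin{equation}\label{eq:hyp}
|f_i(\theta,x)-f_i(\theta',x)|\le\E\,|\langle\xi,v_i(\theta,x)-v_i(\theta',x)\rangle|.
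\end{equation}
Then
\[
\E\sup_\theta\sum_i\big[\E f_i(\theta,X_i)-f_i(\theta,X_i)\big]\le2\,\E\sup_\theta\sum_i\langle\xi_i,v_i(\theta,X_i)\rangle.
\]
\end{lemma}

For standard Gaussian $\xi$ we have $\E|\langle\xi,w\rangle|=\sqrt{2/\pi}\,\|w\|$. Rescaling $v_i$ gives the \emph{Gaussian form} of the lemma: the right side of \eqref{eq:hyp} becomes $\|v_i(\theta,x)-v_i(\theta',x)\|$, and the factor $2$ becomes $\sqrt{2\pi}$.

Let $\cG$ be a class of functions $\cS\to[-1,1]$, called discriminators. For a tuple $z=(s,a,\tilde s,\bar s)$ define
\[
q_{\pi,g}(z)=K\pi(a|s)\,g(\tilde s)-g(\bar s).
\]

\begin{lemma}[Inner level]\label{lem:in}
Fix $\phi\in\Phi$ and let $z_j=(s_j,a_j,\tilde s_j,\bar s_j)$, $j\le n$, be independent. For either choice of sign,
\[
\E\sup_{\pi\in\Pi^\phi,\,g\in\cG}\pm\frac1n\sum_j\big[\E q_{\pi,g}(z_j)-q_{\pi,g}(z_j)\big]
\le\frac{5RK\sqrt K}{\sqrt n}+\frac5n\,\E\big[K\,G(\cG(\tilde\bs))+G(\cG(\bar\bs))\big].
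\]
\end{lemma}

For $\cG=\{1\}$ we have $q_{\pi,1}=K\pi(a|s)-1$. The states $\tilde s,\bar s$ then play no role, and both Gaussian averages vanish.

\begin{lemma}[Outer level]\label{lem:out}
Suppose $M(\phi,\bx)$ takes values in an interval of length $B$ and always satisfies
\begin{equation}\label{eq:lip}
|M(\phi,\bx)-M(\phi',\bx)|\le\frac\kappa n\sum_j\|\phi(s_j)-\phi'(s_j)\|.
\end{equation}
With probability at least $1-\delta$, every $\phi\in\Phi$ satisfies
\[
\E_{\mu,\bx}M(\phi,\bx)\le\frac1T\sum_tM(\phi,\bx^t)+\frac{6\kappa\,G(\Phi(\bS))}{T\sqrt n}+3B\sqrt{\frac{\ln(1/\delta)}T}.
\]
\end{lemma}

Property \eqref{eq:lip} holds for an average of per-sample losses that are $\kappa$-Lipschitz in $\phi(s_j)$. It is preserved by a supremum over $g$, a minimum over $W$, and composition with a $1$-Lipschitz function.

\section{Representation Learning for Behavioral Cloning}\label{sec:bc}

\paragraph{Choice of loss:} Here policies are stationary. A sample from task $\mu$ is a pair $(s,a)$ with $s\sim\frac1H\sum_h\nu^*_{h,\mu}$ and $a\sim\pi^*_\mu(s)$. The empirical loss is $\hat\ell^\bx(\pi)=-\frac1n\sum_j\ln\pi(a_j|s_j)$.

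\paragraph{Learning and evaluating $\hat\phi$:} The representation is given by \eqref{eq:bi} and is judged by the cost of $\pi^{\hat\phi,\bx}$ on a new task.

\begin{assumption}\label{as:det}
For each $\mu$ in the support of $\eta$, the expert takes a single action $\pi^*_\mu(s)$ at each state $s$.
\end{assumption}

\begin{assumption}[Policy realizability]\label{as:bc}
There are $\phi^*\in\Phi$ and $\gamma<1/2$ such that each $\mu$ in the support of $\eta$ has a policy $\pi_\mu\in\Pi^{\phi^*}$ with $\pi_\mu(\pi^*_\mu(s)\,|\,s)\ge1-\gamma$ for all $s$.
\end{assumption}

\begin{theorem}\label{thm:bc}
Under Assumptions~\ref{as:det} and~\ref{as:bc}, with probability at least $1-\delta$ over the training data,
\[
\E_{\mu,\bx}\big[J_\mu(\pi^{\hat\phi,\bx})-J_\mu(\pi^*_\mu)\big]
\le H^2\left(\gamma+\frac{9\,G(\Phi(\bS))}{T\sqrt n}+\frac{5R\sqrt K}{\sqrt n}+3\sqrt{\frac{\ln(1/\delta)}T}\right).
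\]
\end{theorem}

For finite $\Phi$ we have $G(\Phi(\bS))\le R\sqrt{2nT\ln|\Phi|}$, which gives the following.

\begin{corollary}
There is an absolute constant $c$ such that the bound above is at most $H^2\gamma+\epsilon$ whenever $T\ge cH^4\epsilon^{-2}\max\{R^2\ln|\Phi|,\ln(1/\delta)\}$ and $n\ge cH^4\epsilon^{-2}R^2K$.
\end{corollary}

\paragraph{Discussion:} Theorem 5.1 of \citet{arora} has $2\gamma$ in place of $\gamma$, and unspecified constants. The proof in Appendix~\ref{app:bc} applies Lemma~\ref{lem:out} to $1-e^{-m}$. This quantity bounds the empirical probability of a wrong action, and it lies in $[0,1]$ however large the log loss is.

\section{Representation Learning for Observations Alone}\label{sec:oo}

Now the expert's actions are hidden, and the cost is a function $C(s)$ of the state. This is the setting of \citet{sun}, which \citet{arora} adopt implicitly when they invoke the state-cost form of the performance difference lemma. The theorem is false for action-dependent costs (Appendix~\ref{app:cost}).

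\paragraph{Choice of loss:} A sample from task $\mu$ at level $h$ is $z=(s,a,\tilde s,\bar s)$. Here $s\sim\nu^*_{h,\mu}$, the action $a$ is uniform and independent of $s$, $\tilde s\sim P_{s,a}$, and $\bar s\sim\nu^*_{h+1,\mu}$. The population and empirical losses are
\[
\ell^\mu_h(\pi)=\sup_{g\in\cG}\E q_{\pi,g}(z),\qquad
\hat\ell^\bx_h(\pi)=\sup_{g\in\cG}\frac1n\sum_jq_{\pi,g}(z_j).
\]
Since $K\pi_h(a|s)$ is an importance weight, every policy $\bpi$ satisfies
\begin{equation}\label{eq:iw}
\E q_{\pi_h,g}(z)=\nu^*_h\Gamma^\bpi_hg-\nu^*_{h+1}g.
\end{equation}
In particular this expectation is zero for the expert.

\paragraph{Learning and evaluating $\hat\phi_1,\dots,\hat\phi_H$:} Solving \eqref{eq:bi} at level $h$, with training states $\bS_h$, gives $\hat\phi_h$. On a new task the learner receives datasets $\bx=(\bx_1,\dots,\bx_H)$ and outputs $\bpi^{\hat\phi,\bx}=(\pi^{\hat\phi_h,\bx_h})_{h\le H}$. Datasets at different levels may be dependent. The inherent Bellman error of a policy and its average are
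\[
\epsilon^\bpi_{be}=\max_h\,\sup_{g\in\cG}\,\inf_{g'\in\cG}\ \frac{\nu^\bpi_h+\nu^*_h}2\,\big|g'-\Gamma^\bpi_hg\big|,
\qquad
\epsilon^{\hat\phi}_{be}=\E_{\mu,\bx}\,\epsilon_{be}^{\bpi^{\hat\phi,\bx}}.
\]

\begin{assumption}[Value function realizability]\label{as:v}
The class $\cG$ contains $V^*_{h,\mu}$ for all $h\le H$ and all $\mu$ in the support of $\eta$.
\end{assumption}

\begin{assumption}[Policy realizability]\label{as:p}
For each $h\le H$, some $\phi^*_h\in\Phi$ satisfies $\pi^*_{h,\mu}\in\Pi^{\phi^*_h}$ for all $\mu$ in the support of $\eta$.
\end{assumption}

\begin{theorem}\label{thm:oo}
Under Assumptions~\ref{as:v} and~\ref{as:p}, with probability at least $1-\delta$ over the training data,
\[
\E_{\mu,\bx}\big[J_\mu(\bpi^{\hat\phi,\bx})-J_\mu(\bpi^*_\mu)\big]\le\sum_{h=1}^{H-1}(H-h)\,\epsilon_{gen,h}+H(H-1)\,\epsilon^{\hat\phi}_{be},
\]
where
\[
\epsilon_{gen,h}=\frac{6K\,G(\Phi(\bS_h))}{T\sqrt n}+\frac{10RK\sqrt K}{\sqrt n}+18\sqrt{\frac{\ln(H/\delta)}T}
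+\frac{10}n\,\E_{\mu,\bx}\big[K\,G(\cG(\tilde\bs_h))+G(\cG(\bar\bs_h))\big].
\]
\end{theorem}

For finite $\cG$, each Gaussian average of $\cG$ here is at most $\sqrt{2n\ln|\cG|}$.

\begin{corollary}
There is an absolute constant $c$ such that the bound above is at most $H^2\epsilon^{\hat\phi}_{be}+\epsilon$ whenever $T\ge cH^4\epsilon^{-2}\max\{R^2K^2\ln|\Phi|,\ln(H/\delta)\}$ and $n\ge cH^4\epsilon^{-2}\max\{K^2\ln|\cG|,R^2K^3\}$.
\end{corollary}

\paragraph{Discussion:} Theorem 6.1 of \citet{arora} has the larger weights $2H-2h+1$, so it follows from the statement above. Their proof expands the excess cost by the performance difference lemma and pays twice for the discrepancy between $\nu^\bpi_h$ and $\nu^*_h$. Along the way it treats $\cG$ as closed under negation, and $\Gamma^{\bpi^*}_hV^*_{h+1}$ as a member of $\cG$. The proof in Appendix~\ref{app:oo} needs neither property. It uses Assumption~\ref{as:v} only through $C=V^*_H\in\cG$.

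\section{Conclusion}\label{sec:con}

Both guarantees follow from one replacement argument, bounded differences, and a few lines about the MDP. The two settings differ in the function given to Lemma~\ref{lem:out} and in the final passage from loss to cost. The proof also shows that the observation-alone algorithm needs its discriminators to realize only the last value function.

\begin{thebibliography}{99}

\bibitem[Abbeel and Ng(2004)]{an}
P.~Abbeel and A.~Y. Ng. Apprenticeship learning via inverse reinforcement learning. \emph{ICML}, 2004.

\bibitem[Arora et~al.(2020)]{arora}
S.~Arora, S.~S. Du, S.~Kakade, Y.~Luo, and N.~Saunshi. Provable representation learning for imitation learning via bi-level optimization. \emph{ICML}, 2020. References are to arXiv:2002.10544.

\bibitem[Bartlett and Mendelson(2002)]{bm}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 3, 2002.

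\bibitem[Bousquet and Elisseeff(2002)]{be}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.

\bibitem[Chan et~al.(2023)]{chan}
B.~Chan, K.~Pereida, and J.~Bergstra. A statistical guarantee for representation transfer in multitask imitation learning. arXiv:2311.01589, 2023.

\bibitem[Foster et~al.(2024)]{foster}
D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.

\bibitem[Kidambi et~al.(2021)]{kidambi}
R.~Kidambi, J.~Chang, and W.~Sun. MobILE: model-based imitation learning from observation alone. arXiv:2102.10769, 2021.

\bibitem[Maurer(2016)]{maurer}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

\bibitem[Maurer et~al.(2016)]{mpr}
A.~Maurer, M.~Pontil, and B.~Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR}, 17, 2016.

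\bibitem[McDiarmid(1989)]{mcd}
C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.

\bibitem[Meir and Zhang(2003)]{mz}
R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4, 2003.

\bibitem[Ross and Bagnell(2010)]{rb}
S.~Ross and J.~A. Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.

\bibitem[Sun et~al.(2019)]{sun}
W.~Sun, A.~Vemula, B.~Boots, and J.~A. Bagnell. Provably efficient imitation learning from observation alone. \emph{ICML}, 2019.

\bibitem[Swamy et~al.(2021)]{swamy}
G.~Swamy, S.~Choudhury, J.~A. Bagnell, and Z.~S. Wu. Of moments and matching: a game-theoretic framework for closing the imitation gap. \emph{ICML}, 2021.

\end{thebibliography}

\appendix

\section{Proofs for Behavioral Cloning}\label{app:bc}

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
Let $\err_\mu(\pi)=1-\E\,\pi(a|s)$, where $(s,a)$ is a sample from $\mu$. Draw an action from $\pi$ at each state of an expert trajectory. Couple the learner to this trajectory until the first drawn action that differs from the expert's. By a union bound, such an action occurs with probability at most $H\,\err_\mu(\pi)$. If it does, the total costs differ by at most $H$, and otherwise they agree. Hence
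\begin{equation}\label{eq:couple}
J_\mu(\pi)-J_\mu(\pi^*_\mu)\le H^2\,\err_\mu(\pi).
\end{equation}

Put $M=1-e^{-m}$. Since $m\ge0$, this lies in $[0,1]$ and satisfies \eqref{eq:lip} with $\kappa=\sqrt2$. The AM--GM inequality gives $\frac1n\sum_j\pi^{\phi,\bx}(a_j|s_j)\ge e^{-m(\phi,\bx)}$. So Lemma~\ref{lem:in} with $\cG=\{1\}$, divided by $K$, yields
\begin{equation}\label{eq:err}
\E_{\mu,\bx}\,\err_\mu(\pi^{\hat\phi,\bx})\le\E_{\mu,\bx}M(\hat\phi,\bx)+5R\sqrt{K/n}.
\end{equation}
By concavity, the optimality of $\hat\phi$ and Assumption~\ref{as:bc}, in that order,
\[
\frac1T\sum_tM(\hat\phi,\bx^t)\le1-e^{-\hat L(\hat\phi)}\le1-e^{-\hat L(\phi^*)}\le\gamma.
\]
Bound $\E_{\mu,\bx}M(\hat\phi,\bx)$ by Lemma~\ref{lem:out} with $B=1$, noting that $6\sqrt2<9$. Substituting into \eqref{eq:err} and \eqref{eq:couple} gives the theorem.
\end{proof}

\section{Proofs for Observations Alone}\label{app:oo}

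\begin{proof}[Proof of Theorem~\ref{thm:oo}]
\emph{From loss to cost.} Fix a task and a policy $\bpi$. Let $D_h=\sup_{g\in\cG}(\nu^\bpi_h-\nu^*_h)g$, so that $D_1=0$. For $g,g'\in\cG$, identity \eqref{eq:iw} gives
\begin{align*}
(\nu^\bpi_{h+1}-\nu^*_{h+1})g&=(\nu^\bpi_h-\nu^*_h)\Gamma^\bpi_hg+\E q_{\pi_h,g}(z)\\
&\le D_h+(\nu^\bpi_h+\nu^*_h)\big|g'-\Gamma^\bpi_hg\big|+\ell^\mu_h(\pi_h).
\end{align*}
Taking the infimum over $g'$ and the supremum over $g$ gives $D_{h+1}\le D_h+2\epsilon^\bpi_{be}+\ell^\mu_h(\pi_h)$. Since $C=V^*_H\in\cG$,
\begin{equation}\label{eq:cost}
J(\bpi)-J(\bpi^*)=\sum_{h=1}^H(\nu^\bpi_h-\nu^*_h)C\le\sum_{h=1}^HD_h\le\sum_{h=1}^{H-1}(H-h)\big(\ell^\mu_h(\pi_h)+2\epsilon^\bpi_{be}\big).
\end{equation}

\emph{Bounding the loss.} Fix a level $h$ and drop it from the notation. Taking $W=0$ makes $K\pi(a|s)=1$, so $m\le2$. Taking $g=C\ge0$ shows that $m\ge-1$. Therefore
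\[
M(\phi,\bx)=m(\phi,\bx)-m(\phi^*,\bx)
\]
lies in $[-3,3]$. It satisfies \eqref{eq:lip} with $\kappa=K$, and $\sum_tM(\hat\phi,\bx^t)\le0$ by the optimality of $\hat\phi$.

Let $\alpha$ be the right side of Lemma~\ref{lem:in}, averaged over $\mu$. A difference of suprema is at most the supremum of the differences, so the two signs in that lemma give
\[
\E_{\mu,\bx}\,\ell^\mu(\pi^{\hat\phi,\bx})\le\E_{\mu,\bx}\,m(\hat\phi,\bx)+\alpha,
\qquad
\E_{\mu,\bx}\,m(\phi^*,\bx)\le\E_{\mu,\bx}\,\hat\ell^\bx(\pi^*_\mu)\le\alpha.
\]
The second chain uses $\pi^*_\mu\in\Pi^{\phi^*}$ and $\ell^\mu(\pi^*_\mu)=0$. Add the two, and apply Lemma~\ref{lem:out} with $B=6$. With probability at least $1-\delta/H$,
\[
\E_{\mu,\bx}\,\ell^\mu(\pi^{\hat\phi,\bx})\le\E_{\mu,\bx}M(\hat\phi,\bx)+2\alpha\le\epsilon_{gen,h}.
\]
Take a union bound over $h$, and average \eqref{eq:cost} at $\bpi=\bpi^{\hat\phi,\bx}$ over $\mu$ and $\bx$.
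\end{proof}

\section{Proofs of Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
By monotone convergence we may assume that $\theta$ ranges over a finite set. We replace the summands one at a time. At step $i$, condition on the variables with other indices, call the sum of the other terms $A(\theta)$, and drop the index $i$. It suffices to show that
\begin{equation}\label{eq:step}
\E\max_\theta\big[A(\theta)+\E f(\theta,X)-f(\theta,X)\big]\le\E\max_\theta\big[A(\theta)+2\langle\xi,v(\theta,X)\rangle\big].
\end{equation}
Let $\tau=\theta(X)$ attain the maximum on the left. Let $\tau'=\theta(X')$, where $X'$ is a copy of $X$ independent of $(X,\xi)$. Exchanging $X$ and $X'$ exchanges $\tau$ and $\tau'$, so the left side equals
\[
\E\big[A(\tau)+f(\tau,X')-f(\tau,X)\big]=\E\Big[\frac{A(\tau)+A(\tau')}2+f(\tau',X)-f(\tau,X)\Big].
\]
On the right keep only the candidates $\tau$ and $\tau'$. Put $Z=\langle\xi,v(\tau,X)\rangle$ and $Z'=\langle\xi,v(\tau',X)\rangle$. Since $\max(a,b)=\frac{a+b}2+\frac{|a-b|}2$, the right side is at least
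\[
\E\Big[\frac{A(\tau)+A(\tau')}2+Z+Z'+\Big|\frac{A(\tau)-A(\tau')}2+Z-Z'\Big|\Big].
\]
Condition on $X$ and $X'$. Then $Z+Z'$ has mean zero and $Z-Z'$ is symmetric. As $|b+y|+|b-y|\ge2|y|$, the last term has conditional mean at least $\E_\xi|Z-Z'|$. By \eqref{eq:hyp} this is at least $f(\tau',X)-f(\tau,X)$, which proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:in}]
Let $\theta=(W,g)$ and $f(\theta,z)=\pm q_{\pi,g}(z)$. Changing $(W,g)$ to $(W',g')$ changes $f$ by at most
\[
K\|(W-W')\phi(s)\|+K|g(\tilde s)-g'(\tilde s)|+|g(\bar s)-g'(\bar s)|.
\]
By Cauchy--Schwarz, the Gaussian form of Lemma~\ref{lem:rep} applies with $v(\theta,z)=\sqrt3\,(KW\phi(s),\,Kg(\tilde s),\,g(\bar s))$. Maximizing over the three blocks separately bounds the left side of the lemma by
\[
\frac{\sqrt{6\pi}}n\,\E\Big[K\Big\|\sum_j\xi_j\phi(s_j)^\top\Big\|_F+K\,G(\cG(\tilde\bs))+G(\cG(\bar\bs))\Big],
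\]
where the $\xi_j$ are standard Gaussian in $\R^K$. The squared Frobenius norm has mean $K\sum_j\E\|\phi(s_j)\|^2\le KnR^2$, and $\sqrt{6\pi}<5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:out}]
With independent uniform signs $\sigma_t$, define
\[
\Psi=\sup_\phi\sum_t\big[\E_{\mu,\bx}M(\phi,\bx)-M(\phi,\bx^t)\big],\qquad
\Lambda=\E_\sigma\sup_\phi\sum_t\sigma_tM(\phi,\bx^t).
\]
Lemma~\ref{lem:rep} with $X_t=\bx^t$, $\xi_t=\sigma_t$ and $f_t=v_t=M$ gives $\E(\Psi-2\Lambda)\le0$. Changing one dataset changes $\Psi-2\Lambda$ by at most $3B$. By McDiarmid's inequality, $\Psi\le2\Lambda+3B\sqrt{T\ln(1/\delta)}$ with probability at least $1-\delta$.

Now fix the data and use the Gaussian form of Lemma~\ref{lem:rep} with
\[
X_t=\sigma_t,\qquad f_t(\phi,\sigma)=-\sigma M(\phi,\bx^t),\qquad v_t(\phi,\sigma)=\frac\kappa{\sqrt n}\big(\phi(s^t_j)\big)_{j\le n}.
\]
Its hypothesis follows from \eqref{eq:lip} and Cauchy--Schwarz. It gives $\Lambda\le\sqrt{2\pi}\,\kappa\,G(\Phi(\bS))/\sqrt n$. Divide by $T$ and use $2\sqrt{2\pi}<6$.
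\end{proof}

\section{Details on the Cost Function}\label{app:cost}

The proofs above do not depend on this appendix. It shows that our two conventions on costs lose nothing.

\paragraph{Action-dependent costs:} States alone cannot reveal a preference between actions with the same effect, as \citet{kidambi} note. For a concrete example, take one state and two actions with costs $0$ and $1/H$. Let $\Phi=\{\phi\equiv1\}$, let $\cG$ be the constants in $[-1,1]$, and let the expert be $\softmax(1,0)$. Assumptions~\ref{as:v} and~\ref{as:p} hold, the Bellman error is zero, and $\epsilon_{gen,h}\to0$ as $n,T\to\infty$. For odd $n$, the uniform policy is the only minimizer of $\hat\ell^\bx_h(\pi)=|\frac2n\sum_j\pi(a_j)-1|$. Its excess cost is $\frac12-\frac1{1+e}>0$. So Theorem~\ref{thm:oo}, in the original form or ours, has to be read with state costs.

\paragraph{Signed costs:} Suppose only that $|C|\le1$. In behavioral cloning the right side of \eqref{eq:couple} doubles, which gives the original bound with its term $2\gamma$.

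For observations alone, $C\ge0$ was used only to bound $m$ from below. If $\cG=-\cG$, as the original proof presumes, then $m\ge0$ and nothing changes. For signed costs and arbitrary $\cG$, the following truncation proves the theorem with larger absolute constants.

Fix $h<H$, and put $\delta'=\delta/(2H)$ and $\beta=5RK\sqrt{K/n}$. Since $\ell^\mu_h\le2$, we may assume $\ln(1/\delta')\le T$. Define
\[
m^+=\max(m,-2)\in[-2,2],\qquad U(\phi,\bx)=\max_{\pi\in\Pi^\phi}\frac1n\sum_j\big(K\pi(a_j|s_j)-1\big)\ge0.
\]
From $|g|\le1$ we get $m\ge-2-U$, so $m\le m^+\le m+U$. Repeat Appendix~\ref{app:oo} with $m^+$ in place of $m$, with $B=8$ and with failure probability $\delta'$. Two extra terms appear: $\E_{\mu,\bx}U(\phi^*,\bx)$ and $Y=\sup_\phi\frac1T\sum_tU(\phi,\bx^t)$.

Given the states $s_j$, the actions are independent and uniform, so each $K\pi(a_j|s_j)-1$ has mean zero. Lemma~\ref{lem:in} with $\cG=\{1\}$ then gives $\E[U(\phi,\bx)\mid\bs]\le\beta$ for every $\phi$, which bounds the first term. Next, $U$ satisfies \eqref{eq:lip} with $\kappa=K$. Applying the Gaussian form of Lemma~\ref{lem:rep} to $f_t=-U$, conditionally on $\bS_h$, gives
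\[
\E[Y\mid\bS_h]\le\beta+\frac{\sqrt{2\pi}\,K\,G(\Phi(\bS_h))}{T\sqrt n}.
\]
Comparison with $W=0$ shows that $|K\pi(a|s)-1|\le KR$. Thus each of the $nT$ actions changes $Y$ by at most $2KR/(nT)$. By McDiarmid's inequality, $Y\le\E[Y\mid\bS_h]+KR\sqrt{2/n}$ with probability at least $1-\delta'$. Both extra terms are therefore at most an absolute constant times $\epsilon_{gen,h}$. A union bound over the two events at each level finishes the argument.

\end{document}
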